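# A Short Proof of Termination for Totally Asynchronous ε-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Eckstein showed that their distributed ε-relaxation method terminates on every feasible minimum cost flow problem with integer data, despite unbounded delays and out-of-order messages. The hypotheses are that the starting values are suitably consistent, that nodes keep computing and communicating, and that old messages eventually disappear. We give a short, self-contained proof of this theorem. It rests on one observation: at each instant the true prices single out one end of each arc, and only that end can accept a flow update. This gives the basic invariant of the method directly. It also shows that once the prices settle, each arc is a one-way channel on which one end copies the other. The proof covers every ε > 0, real starting prices, and both complete and partial iterations.

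**Key Words:** Network flows; ε-relaxation; distributed algorithms; asynchronous algorithms; finite termination.

## 1. Introduction

Let a directed graph with $N$ nodes be given, in which every arc joins two distinct nodes. Arc $(i,j)$ has cost $a_{ij}$ and flow bounds $b_{ij}$, $c_{ij}$, and node $i$ requires a net inflow $s_i$. All these data are integers. The minimum cost flow problem is

$$\text{minimize}\quad \sum_{(i,j)} a_{ij}f_{ij} \tag{MCF}$$

subject to

$$\sum_{(j,i)} f_{ji}-\sum_{(i,j)} f_{ij}=s_i \quad\text{for every node } i, \tag{1}$$

$$b_{ij}\le f_{ij}\le c_{ij}\quad\text{for every arc } (i,j). \tag{2}$$

In the ε-relaxation method of Bertsekas [3], each node has a price. A node with excess inflow either pushes flow to a neighbor or raises its price. Bertsekas and Eckstein [4] analyzed a totally asynchronous version, in which the two endpoints of an arc keep separate estimates of its flow and know each other's prices only through delayed messages. Their main result ([4], Proposition 5) is that this version terminates. Our purpose is to prove that result more simply, for the same algorithm and with no added hypothesis. The sequential complexity bounds of [4] are a separate matter and are not treated here.

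The asynchronous method is taken up again in [5] and [6]. We know of no essentially different proof of the theorem, and our comparison is with the text of [4]. That proof first establishes an inequality between the two estimates of an arc flow, by examining a first violation and ordering the sending and arrival times of two messages. It then produces a node whose surplus stays negative. Finally it gives separate arguments for three kinds of run: those where iterations cease, those where they continue with convergent prices, and those where some prices diverge.

The main idea of the present paper is to orient each arc by the *true* prices of its endpoints, although neither endpoint may know this orientation. Only the lower end can accept a flow update, and when it does, it has been the lower end ever since the message was sent. The inequality of [4] follows by looking at that one message. The same observation shows that, once prices are constant, the estimate at the upper end is monotone and the lower end copies it. One argument thus replaces both the tracing of flow oscillations between neighbors and the agreement argument for active, inactive and balanced arcs. The classification of runs and the node of negative surplus are not needed. Nor do we need to show that each node maintains two-sided ε-complementary slackness: we use only the half that can be checked at the node itself.

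The proof also supplies a step that [4] leaves implicit, namely the passage from infinitely many iterations to infinitely many flow changes when prices converge. This is clear for complete iterations. A partial iteration, however, may consist of a single price rise, possibly much smaller than ε. We show directly that prices change only finitely often.

Several ingredients come from earlier work. The inequality in Lemma 1(b), the use of price monotonicity to prove it, the summation of surpluses over the nodes with divergent prices, and the comparison with a fixed feasible flow all appear in [4]. Treating both directions of an arc alike is the usual residual graph convention, as in [7]. An analogous inequality between flow estimates occurs in the flow balancing method of [8]. A rule giving one of two neighbors ownership of an arc is built into the synchronous max-flow algorithm of [2]; our orientation is used only in the analysis.

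## 2. Arc Ends and ε-Complementary Slackness

Every arc has two *ends*, a tail end and a head end, each located at the corresponding node. Let $E_i$ be the set of ends at node $i$, and let $\bar e$ be the end opposite to $e$. **Whenever an end $e$ is under discussion, $i$ denotes its node and $j$ denotes the node of $\bar e$.**

To each end we attach an inflow $x_e$, a lower bound $\ell_e$, and a cost $a_e$:

| End $e$ at node $i$ | $x_e$ | $\ell_e$ | $a_e$ |
|---|---|---|---|
| tail end of $(i,j)$ | $-f_{ij}$ | $-c_{ij}$ | $a_{ij}$ |
| head end of $(j,i)$ | $f_{ji}$ | $b_{ji}$ | $-a_{ji}$ |

Thus $a_{\bar e}=-a_e$, and a vector $x$ represents a feasible flow exactly when

$$x_e+x_{\bar e}=0,\qquad x_e\ge \ell_e,\qquad \sum_{e\in E_i}x_e=s_i \tag{3}$$

for all ends and nodes. We call $e$ *open* if $x_e>\ell_e$, that is, if $i$ can send more flow to $j$ through $e$. A feasible flow and a price vector $p$ satisfy *ε-complementary slackness* (ε-CS) if

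$$p_i\le p_j+a_e+\varepsilon\quad\text{for every open end } e. \tag{4}$$

The following known fact [4] explains the interest of (4). It plays no part in the termination proof.

**Proposition 1:** A feasible flow that satisfies ε-CS with some price vector and $0<\varepsilon<1/N$ is optimal.

**Proof:** A feasible flow is optimal if every simple cycle along which flow can be increased has nonnegative cost ([1], Ch. 9). Such a cycle leaves each of its nodes through an open end, and its cost is the sum of the corresponding $a_e$. Adding (4) around the cycle shows that this integer is at least $-N\varepsilon>-1$. **Q.E.D.**

## 3. The Totally Asynchronous Algorithm

Fix a real number $\varepsilon>0$. Node $i$ stores a real price $p_i$, a *copy* $p_j(i)$ of the price of each neighbor $j$, and an estimate $x_e$ for each $e\in E_i$. A copy may initially be $-\infty$. The estimates $x_e$ and $x_{\bar e}$ are held by different nodes and need not add up to zero. The *surplus* of $i$ is

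$$g_i=\sum_{e\in E_i}x_e-s_i. \tag{5}$$

A node with $g_i>0$ may perform whichever of the following operations applies.

**Push:** If some open $e\in E_i$ satisfies $p_i=p_j(i)+a_e+\varepsilon$, choose such an end and decrease $x_e$ by $\min\{g_i,\;x_e-\ell_e\}$.

**Price rise:** If there is no such end, set $p_i:=\min\{p_j(i)+a_e+\varepsilon \mid e\in E_i \text{ open}\}$.

A *complete up iteration* repeats these operations until $g_i=0$. A *partial up iteration* may stop sooner, after at least one operation.

We number the event times $t=1,2,\dots$ and write $p_i(t)$ and $x_e(t)$ for the values after the events of time $t$, with $t=0$ for the initial values. The notation $u<_e v$ means $u<v$ if $e$ is a tail end, and $u\le v$ if $e$ is a head end. At each time, every node $i$ undergoes one of three events, so neighbors may act simultaneously.

**Event 1.** The node is idle.

**Event 2.** The node attempts an up iteration. It performs one, complete or partial, if $g_i>0$.

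**Event 3.** For one or more ends $e\in E_i$, the node receives a message $(p_j(t'),x_{\bar e}(t'))$, whose *date* $t'$ satisfies $0\le t'<t$. The message is ignored if $p_j(t')<p_j(i)$. Otherwise the node sets $p_j(i):=p_j(t')$, and if

$$p_i<_e p_j(t')+a_e, \tag{6}$$

it also sets $x_e:=\max\{x_e,\,-x_{\bar e}(t')\}$.

This is the algorithm of [4], Section 6, written through the table of Section 2. Pushes at tail and head ends are Steps 2 and 3 of the up iteration there, and a price rise is Step 4. In Event 3, the tail of $(i,j)$ adopts a smaller reported flow when $p_i<p_j(t')+a_{ij}$, and the head of $(j,i)$ adopts a larger one when $p_j(t')\ge p_i+a_{ji}$.

**Assumption 1.** Every node attempts infinitely many up iterations, and receives infinitely many messages at each of its ends.

**Assumption 2.** For every $T$, all messages received sufficiently late are dated after $T$.

**Assumption 3.** Initially each $x_e$ is an integer, $x_e\ge\ell_e$, $\;x_e+x_{\bar e}\le0$, $\;p_j(i)\le p_j$, and

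$$p_i\le p_j(i)+a_e+\varepsilon\quad\text{for every open end } e. \tag{7}$$

Assumptions 1 and 2 are those of [4]. Assumption 3 is implied by its counterpart in [4], which imposes both ε-CS inequalities of an arc at each endpoint, whereas (7) imposes one.

The algorithm is said to *terminate* if, from some time on, no stored value changes and

$$g_i=0,\qquad x_e+x_{\bar e}=0,\qquad p_j(i)=p_j \tag{8}$$

for all nodes and ends. We can now state the theorem of Bertsekas and Eckstein.

**Proposition 2:** Let (MCF) be feasible and let $\varepsilon>0$. Under Assumptions 1–3 the algorithm terminates. Its final flow is integer and feasible, and satisfies ε-CS with the final prices. In particular, this flow is optimal if $\varepsilon<1/N$.

## 4. Proof of Proposition 2

Fix a vector $x^*$ satisfying (3). Then (5) becomes

$$g_i=\sum_{e\in E_i}(x_e-x_e^*). \tag{9}$$

Three facts follow from the rules, by induction on the operations performed.

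1) Each $x_e$ remains an integer and is at least $\ell_e$. It decreases only in a push, and increases only on receipt of a message. A push never makes $g_i$ negative, so a nonnegative surplus stays nonnegative.

2) Condition (7) always holds. Indeed, copies never decrease, a push opens no end, and a price rise selects the largest price that (7) permits. A message can open an end only by passing the test (6), which implies (7).

3) A price rise is well defined and strictly increases $p_i$. Since $g_i>0$, (9) gives an end with $x_e>x_e^*\ge\ell_e$, so the minimum is over a nonempty set. Since no push is available, (7) is strict at every open end of $i$. Hence prices never decrease, and $p_j(i)\le p_j$ at all times.

Every up iteration is finite, because a price rise makes a push available and a push lowers $g_i$ by at least 1.

Call an end $e$ *low* at time $t$ if the true prices satisfy

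$$p_i(t)<_e p_j(t)+a_e.$$

The tail end of arc $(i,j)$ is low when $p_i<p_j+a_{ij}$, and its head end is low when $p_i\ge p_j+a_{ij}$. Thus *at each time exactly one end of each arc is low.*

**Lemma 1:** For every end $e$ and time $t$:

(a) $x_e$ can increase at time $t$ only if $e$ is low at time $t$.

(b) $x_e(t)+x_{\bar e}(t)\le 0$.

**Proof:** Suppose that $x_e$ increases at time $t$ through a message dated $t'$. By (6) and the monotonicity of prices,

$$p_i(\tau)\le p_i(t)<_e p_j(t')+a_e\le p_j(\tau)+a_e\qquad\text{for } t'\le\tau\le t.$$

So $e$ is low throughout $[t',t]$. Taking $\tau=t$ proves (a), for every end.

Now $\bar e$ is never low in $[t',t]$, so (a) applied to $\bar e$ gives

$$x_{\bar e}(t)\le x_{\bar e}(t')=-x_e(t).$$

Thus (b) holds at every time at which either of its two terms increases. Since it holds initially, it always holds. **Q.E.D.**

We now show in turn that the prices are bounded, that they become constant, and that the flows then settle.

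**Part 1: The prices are bounded.** Let $S$ be the set of nodes whose prices tend to $\infty$, and add (9) over $i\in S$. An arc with both ends in $S$ contributes $x_e+x_{\bar e}\le0$. An end $e$ with $i\in S$ and $j\notin S$ cannot be open at late times, by (7) and $p_j(i)\le p_j$, so it contributes $\ell_e-x^*_e\le0$. Hence

$$\sum_{i\in S}g_i\le 0\quad\text{at all sufficiently late times.}$$

By fact 1, each node of $S$ has nonnegative surplus from its first price rise on. So from some time on all nodes of $S$ have zero surplus and make no price rises. Therefore $S$ is empty.

**Part 2: The prices become constant.** Let $P_i$ be the finite limit of $p_i$. Once $i$ has received a message from $j$ dated $t'$, we have $p_j(t')\le p_j(i)\le P_j$. By Assumptions 1 and 2, therefore, all the *gaps*

$$P_i-p_i\qquad\text{and}\qquad P_j-p_j(i)$$

tend to zero.

Each price rise sets $p_i=p_j(i)+a_e+\varepsilon$ for some end $e$. After some time $T$, the only ends used in this way are those used infinitely often. For such an end, passing to the limit gives $P_i=P_j+a_e+\varepsilon$, so the rise sets

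$$P_i-p_i=P_j-p_j(i).$$

Thus after $T$ a price rise merely duplicates an existing gap. A message, too, can only give a copy the gap that a price had earlier. All gaps therefore stay in the finite set of values taken by gaps at times $0,\dots,T$. Since they tend to zero, they are eventually zero. From then on prices are constant and copies are exact.

**Part 3: The flows settle.** Each arc now has a fixed low end $e$. By Lemma 1(a), $x_{\bar e}$ no longer increases. Being an integer bounded below, it is eventually constant. On the other hand $x_e$ no longer decreases, because $p_i\le p_j(i)+a_e$ and $\varepsilon>0$ rule out a push at $e$.

By Assumptions 1 and 2, a message carrying the final values of $p_j$ and $x_{\bar e}$ eventually arrives at $e$. It is not ignored, and it passes (6) because $e$ is low. From then on $x_e\ge-x_{\bar e}$, so $x_e+x_{\bar e}=0$ by Lemma 1(b).

All stored values are now constant. An up iteration would change one of them, so Assumption 1 forces $g_i\le0$ for every $i$. Adding (9) over all nodes gives $\sum_i g_i=0$, so every $g_i$ is zero. This establishes (8).

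By (8) and fact 1 the final flow is integer and satisfies (3). With exact copies, (7) is the ε-CS condition (4), and Proposition 1 gives optimality when $\varepsilon<1/N$. **Q.E.D.**
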